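\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Accelerated Matching Pursuit: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching pursuit and random pursuit minimize a smooth convex function by
moving along the atoms of a dictionary. Locatello et al.\ (2018) showed that
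both can be accelerated to the rate $\cO(1/t^2)$, using a sequence of random
model functions. We obtain their result from one three-line calculation and a
one-line estimate of the step sizes. The algorithms and hypotheses are
unchanged, the greedy and random variants are treated together, and the bound
is slightly sharper. The calculation is a reduced form of the classical
potential argument, with no model function, mirror step or virtual iterate.
It also gives an affine invariant accelerated rate, which those authors left
open.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in V} f(x),\qquad V:=\lin(\cA),
\end{equation}
in which $f$ is convex and differentiable and $\cA$ is a set of \emph{atoms}
in a Hilbert space. Matching pursuit (MP) repeatedly moves along the atom best
aligned with the negative gradient. Random pursuit (RP) draws the atom at
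random. For the signed coordinate vectors, these methods are steepest and
random coordinate descent (CD).

\citet{locatello2018} proved sublinear and linear rates for MP and RP. Their
main result is that both methods can be accelerated, with the guarantee
\begin{equation}\label{eq:target}
\E f(x_t)-f(x^\star)\le\frac{2L\nu}{t(t+1)}\norm{x_0-x^\star}_P^2
\end{equation}
(Theorems~8 and~9 of the arXiv version, whose numbering we follow). Here $L$
is the smoothness constant of $f$, while the number $\nu$ and the norm
$\norm{\cdot}_P$ depend on the atoms and on how they are sampled. Our purpose
is to simplify the proof of~\eqref{eq:target}. The contributions are as
follows:
\begin{itemize}
\item We prove~\eqref{eq:target} for MP and RP at once by expanding a single
squared distance (Theorem~\ref{thm:acc} and Corollary~\ref{cor:original}). The
only preparation is two one-line facts, \eqref{eq:descent}
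and~\eqref{eq:unbiased}.
\item We observe that the proof never uses the ambient norm, and deduce an
affine invariant accelerated rate that also allows an approximate oracle
(Corollary~\ref{cor:affine}).
\item For completeness, we derive the four non-accelerated rates of
\citet{locatello2018}, with their constants, from one inequality
(Theorem~\ref{thm:plain}). The accelerated proof does not depend on this part.
\end{itemize}

\paragraph{Related Work:}
MP goes back to \citet{mallat1993} and acceleration to \citet{nesterov1983}.
Random CD was accelerated by \citet{nesterov2012}, and later by
\citet{lee2013}, \citet{allenzhu2016} and \citet{nesterov2017}. General random
directions were treated by \citet{stich2014}, who also noted that the two
updates of an accelerated method may use different directions. The algorithms
below, the norm $\norm{\cdot}_P$ and the constants $L_\cA$, $\mu_\cA$ and
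$\nu$ are taken from \citet{locatello2018}.

The closest alternative proof is that of \citet{lu2018}, who independently
obtained the coordinate case of accelerated MP by a potential argument. For
random coordinates, \citet{allenzhu2016} avoid model functions through the
linear coupling of \citet{allenzhu2017}. Recently, \citet{omiya2026} analyzed
the same three-sequence scheme for random subspaces, with one sketch shared by
both updates.

The ingredients of our proof are classical. The quantity that decreases is the
usual potential of accelerated methods
\citep{nesterov1983,tseng2008,beck2009,bansal2019}. Testing convexity at a
point between the iterate and the minimizer is familiar from the analysis of
FISTA, as in \citet{chambolle2015}. Bounding the weights through increments of
their square roots is also standard, and is done for example by
\citet{omiya2026}.

\paragraph{Notation:}
We assume that~\eqref{eq:problem} has a solution and fix any one, $x^\star$.
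The gauge of $\conv(\cA)$ is $\norm{x}_\cA:=\inf\{c>0:x\in c\conv(\cA)\}$, and
$\norm{d}_{\cA*}:=\sup_{z\in\cA}\ip{d}{z}$. We write $\E_t$ for expectation
conditional on everything that precedes iteration~$t$. All choices of atoms
are assumed measurable.

\section{Revisiting the Pursuit Step}\label{sec:step}
We need smoothness only along atoms. Suppose that each nonzero $z\in\cA$ comes
with a number $L_z>0$ such that
\begin{equation}\label{eq:smooth}
f(y+\gamma z)\le f(y)+\gamma\ip{\nabla f(y)}{z}+\frac{L_z}{2}\gamma^2
\qquad(y\in V,\ \gamma\in\R).
\end{equation}
If $f$ is $L$-smooth in the Hilbert norm, one can take $L_z=L\norm{z}^2$. A
\emph{pursuit step} uses the $\gamma$ that minimizes the right-hand side. With
$g=\nabla f(y)$, it therefore satisfies
\begin{equation}\label{eq:descent}
f\Big(y-\frac{\ip{g}{z}}{L_z}\,z\Big)\le f(y)-\frac{\ip{g}{z}^2}{2L_z}.
\end{equation}
For $z=0$, both quotients are read as zero.

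\paragraph{Choosing the atom.}
The linear minimization oracle $\lmo_\cA(g)$ returns an atom that minimizes
$\ip{g}{z}$. A $\delta$-approximate oracle, where $\delta\in(0,1]$, returns an
atom with $\ip{g}{z}\le\delta\inf_{z'\in\cA}\ip{g}{z'}$. Random pursuit samples
from a distribution $\cZ$ on $\cA$ instead.

\subsection{Sublinear and Linear Rates}
In this subsection $\cA$ is bounded and $\norm{\cdot}_\cA$ is a norm on $V$.
Let $0\le\mu_\cA\le L_\cA$, with $0<L_\cA<\infty$, be constants such that, for
all $x,y\in V$,
\begin{equation}\label{eq:atomic}
\frac{\mu_\cA}{2}\norm{y-x}_\cA^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}
\le\frac{L_\cA}{2}\norm{y-x}_\cA^2.
\end{equation}
Atoms have $\norm{z}_\cA\le1$, so~\eqref{eq:smooth} holds with $L_z=L_\cA$. Put
\[
R_\cA:=\sup_{x\in V,\ f(x)\le f(x_0)}\norm{x-x^\star}_\cA,
\qquad
\hat\delta^2:=\inf_{d\in V\setminus\{0\}}
\frac{\E_{z\sim\cZ}\ip{d}{z}^2}{\norm{d}_{\cA*}^2}.
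\]
The next statement collects Theorems~3--5 of \citet{locatello2018}. Its proof
is in Appendix~\ref{app:plain}.

\begin{theorem}\label{thm:plain}
Let $x_0\in V$, $x_{t+1}=x_t-\ip{\nabla f(x_t)}{z_t}z_t/L_\cA$ and
$\varepsilon_t=f(x_t)-f(x^\star)$. Set $K=L_\cA/\delta^2$ if $z_t$ comes from a
$\delta$-approximate oracle queried at $\nabla f(x_t)$. Set
$K=L_\cA/\hat\delta^2$ if $z_t$ is a fresh sample from $\cZ$ and
$\hat\delta>0$. Then, for $t\ge0$,
\[
\E\,\varepsilon_{t+1}\le\frac{2KR_\cA^2}{t+2}
\qquad\text{and}\qquad
\E_t\,\varepsilon_{t+1}\le\Big(1-\frac{\mu_\cA}{K}\Big)\varepsilon_t.
\]
\end{theorem}

\section{Accelerating without a Model Function}\label{sec:acc}
We return to general constants $L_z$. As in \citet{locatello2018}, the space
$V$ now has finite dimension~$n$. We regard $f$ as a function on $V$, so that
its gradients lie in $V$. This changes no inner product with an atom.

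\subsection{From Atoms to an Inner Product}
The sampling assumption of \citet{locatello2018} is that the second moment
$\E_{z\sim\cZ}[zz^\top]$ exists and has range~$V$. Let $P$ be its inverse on
$V$, and write $\ip{x}{y}_P:=\ip{x}{Py}$ and $\norm{x}_P^2:=\ip{x}{x}_P$. For
$g,x\in V$,
\begin{equation}\label{eq:unbiased}
\E_{z\sim\cZ}\big[\ip{g}{z}\ip{z}{x}_P\big]=\ip{g}{P^{-1}Px}=\ip{g}{x}.
\end{equation}
Algorithm~\ref{alg:acc} contains both accelerated methods. With
$L_z=L\norm{z}^2$ and $K=L\nu$, its MP and RP variants are exactly
Algorithms~4 and~3 of \citet{locatello2018}, who write $\nu'$ for $\nu$ in the
RP case.

\begin{algorithm}[ht]
\caption{Accelerated Matching Pursuit and Random Pursuit}\label{alg:acc}
\begin{algorithmic}[1]
\STATE \textbf{input} $x_0=v_0\in V$ and $K>0$; set $\beta_0:=0$
\FOR{$t=0,1,\dots$}
\STATE Let $\alpha_{t+1}>0$ solve $K\alpha_{t+1}^2=\beta_t+\alpha_{t+1}$
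\STATE $\beta_{t+1}:=\beta_t+\alpha_{t+1}$ and
       $\tau_t:=\alpha_{t+1}/\beta_{t+1}$
\STATE $y_t:=(1-\tau_t)x_t+\tau_tv_t$ and $g_t:=\nabla f(y_t)$
\STATE Draw $\tilde z_t\sim\cZ$ independently of the past
\STATE $z_t:=\lmo_\cA(g_t)$ for MP, or $z_t:=\tilde z_t$ for RP
\STATE $x_{t+1}:=y_t-\ip{g_t}{z_t}\,z_t/L_{z_t}$
\STATE $v_{t+1}:=v_t-\alpha_{t+1}\ip{g_t}{\tilde z_t}\,\tilde z_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
The parameter $K$ must be large enough that the decrease of $f$ in the
$x$-update pays for the second moment of the $v$-update. Nothing else about
the choice of $z_t$ matters.

\begin{theorem}\label{thm:acc}
Let $f$ be convex and satisfy~\eqref{eq:smooth}. Suppose that, at every
iteration of Algorithm~\ref{alg:acc},
\begin{equation}\label{eq:K}
\E_t\big[\ip{g_t}{\tilde z_t}^2\norm{\tilde z_t}_P^2\big]
\le K\,\E_t\big[\ip{g_t}{z_t}^2/L_{z_t}\big].
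\end{equation}
Then, for all $t\ge1$,
\[
\E f(x_t)-f(x^\star)\le\frac{2K}{(t+1)^2}\norm{x_0-x^\star}_P^2.
\]
\end{theorem}

\begin{proof}
The algorithm commutes with translations, so assume $x^\star=0$ and $f(0)=0$.
Then
\begin{align*}
\tfrac12\E_t\norm{v_{t+1}}_P^2-\tfrac12\norm{v_t}_P^2
&=-\alpha_{t+1}\ip{g_t}{v_t}
  +\tfrac12\alpha_{t+1}^2\,
   \E_t\big[\ip{g_t}{\tilde z_t}^2\norm{\tilde z_t}_P^2\big]\\
&\le\beta_{t+1}\big(f(y_t)-\ip{g_t}{\tau_tv_t}-\E_tf(x_{t+1})\big)\\
&\le\beta_tf(x_t)-\beta_{t+1}\E_tf(x_{t+1}).
\end{align*}
The first line expands the square and uses~\eqref{eq:unbiased}. The second
uses~\eqref{eq:K} and~\eqref{eq:descent}, with $K\alpha_{t+1}^2=\beta_{t+1}$
and $\alpha_{t+1}=\beta_{t+1}\tau_t$. The third is convexity:
\[
f(y_t)-\ip{g_t}{\tau_tv_t}\le f(y_t-\tau_tv_t)=f\big((1-\tau_t)x_t\big)
\le(1-\tau_t)f(x_t)=\frac{\beta_t}{\beta_{t+1}}f(x_t).
\]
So the nonnegative quantity $\beta_tf(x_t)+\frac12\norm{v_t}_P^2$ does not
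increase in expectation, and $\beta_t\,\E f(x_t)\le\frac12\norm{x_0}_P^2$.
Finally, $\beta_1=1/K$ and
\[
\sqrt{\beta_{t+1}}-\sqrt{\beta_t}
=\frac{\alpha_{t+1}}{\sqrt{\beta_{t+1}}+\sqrt{\beta_t}}
\ge\frac{\alpha_{t+1}}{2\sqrt{\beta_{t+1}}}=\frac1{2\sqrt K},
\]
so $\beta_t\ge(t+1)^2/(4K)$ for $t\ge1$.
\end{proof}

No extra integrability assumption is needed. The conditional expectations in
the proof are finite by~\eqref{eq:descent} and~\eqref{eq:K}, because $f$ is
bounded below. The original theorems are now a special case.

\begin{corollary}[Theorems 8 and 9 of \citealp{locatello2018}]
\label{cor:original}
Let $f$ be convex and $L$-smooth. Run Algorithm~\ref{alg:acc} with
$L_z=L\norm{z}^2$ and $K=L\nu>0$, where
\begin{equation}\label{eq:nu}
\nu\ge\frac{\E_{z\sim\cZ}\big[\ip{d}{z}^2\norm{z}_P^2\big]\,
            \norm{\lmo_\cA(d)}^2}{\ip{d}{\lmo_\cA(d)}^2}
\quad\text{for MP},
\qquad
\nu\ge\frac{\E_{z\sim\cZ}\big[\ip{d}{z}^2\norm{z}_P^2\big]}
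           {\E_{z\sim\cZ}\big[\ip{d}{z}^2/\norm{z}^2\big]}
\quad\text{for RP}.
\end{equation}
Here $d$ ranges over $V\setminus\{0\}$, or merely over the nonzero gradients
$g_t$ that occur. For MP, let $\cA$ be compact and symmetric, so that the
oracle is defined and the denominator is positive. Then~\eqref{eq:target}
holds for all $t\ge1$, even with $(t+1)^2$ in place of $t(t+1)$.
\end{corollary}

\begin{proof}
At $d=g_t\ne0$, condition~\eqref{eq:nu} is~\eqref{eq:K}. If $g_t=0$, both sides
of~\eqref{eq:K} vanish.
\end{proof}

\paragraph{Relation to the Original Statement.}
The main text of \citet{locatello2018} prints $\nu\le\max_d(\cdots)$ for the
ratios in~\eqref{eq:nu}. Their appendix explains the direction of this
inequality: $\nu$ is the smallest number that works at every iteration, and the
maximum bounds it from above.\footnote{The defining display in that appendix
carries an additional factor $1/(2L)$. The factor is absent from their main
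text and from the estimate for which the display is used.}
Corollary~\ref{cor:original} covers this smallest number, the maximum, and
every larger value. An arbitrary positive $\nu$ below the maximum cannot be
allowed, since $x_1$ does not depend on $\nu$ whereas the
bound~\eqref{eq:target} tends to zero with $\nu$.

\paragraph{Relation to Previous Proofs.}
The original proof constructs random quadratic models $\psi_t$. It shows that
$v_t$ minimizes $\psi_t$, bounds $\E\psi_t$ from above, and bounds
$\E\min\psi_t$ from below. These are three separate inductions (Lemmas~7, 11
and~13), and our three-line display replaces all of them. Of the other two
lemmas used there, one is~\eqref{eq:descent}. The other bounds the weights by a
fourth induction, which our last display replaces.

The proof of \citet{lu2018}, for coordinates, has four lemmas. It introduces
two full-gradient points that the algorithm never computes. It compares the
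greedy step with the first, applies the three-point property of Bregman
distances to the second, and returns to the actual iterate through an exact
variance identity. That identity uses the fact that all sampled atoms have the
same $P$-norm, which fails for general dictionaries. We compare the two actual
updates directly through~\eqref{eq:K}, so the virtual points, the three-point
property and the variance identity all disappear.

Linear coupling \citep{allenzhu2016} writes the $v$-update as a minimization
problem and derives a mirror descent inequality from its optimality condition.
It combines this with the descent inequality, and then couples the result with
convexity. Here the $v$-update is only substituted into a square, and the
coupling consists of deleting the term $\tau_tv_t$ from the definition
of~$y_t$.

The simplification thus lies in the constructions removed, and we claim no new
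mechanism for acceleration. For $\cA=\{\pm1\}$ and $K=L_z=L$,
Algorithm~\ref{alg:acc} is Nesterov's method on the real line, and our
calculation becomes its usual potential proof. We do not shorten that special
case. What we show is that arbitrary dictionaries, random sampling and greedy
selection add only the identity~\eqref{eq:unbiased} to it.

\paragraph{Relation to Coordinate Descent.}
Let $f$ have coordinate smoothness constants $L_1,\dots,L_n$. Take the atoms
$\pm e_i/\sqrt{L_i}$, with uniform sampling and $L_z=1$. Then
$\norm{x}_P^2=n\sum_iL_ix_i^2$, so every atom has $\norm{z}_P^2=n$
and~\eqref{eq:K} holds with $K=n$ in both variants. Theorem~\ref{thm:acc} gives
the bound $2n^2\sum_iL_i(x_0-x^\star)_i^2/(t+1)^2$, which is the rate in
Theorem~2.1 of \citet{lu2018}.

\subsection{Affine Invariant Accelerated Rate}
\citet{locatello2018} ask for an affine invariant accelerated rate, and name
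the auxiliary norm as one of the obstacles. However, $\norm{\cdot}_P$
transforms together with the atoms. The only ingredient that depends on the
coordinates is the choice $L_z=L\norm{z}^2$, which Theorem~\ref{thm:acc} does
not require.

\begin{corollary}\label{cor:affine}
Let $\cA$ be compact and symmetric, and let $f$ satisfy~\eqref{eq:atomic},
possibly with $\mu_\cA=0$. Run the MP variant of Algorithm~\ref{alg:acc} with a
$\delta$-approximate oracle, $L_z=L_\cA$ and $K=nL_\cA/\delta^2$. Then, for
$t\ge1$,
\[
\E f(x_t)-f(x^\star)\le
\frac{2nL_\cA}{\delta^2(t+1)^2}\norm{x_0-x^\star}_P^2.
\]
Both the method and the bound are invariant under invertible affine changes of
variables, when the atoms and their distribution are transformed by the linear
part of the map.
\end{corollary}

The proof is in Appendix~\ref{app:affine}.

\paragraph{Discussion.}
The factor $n$ cannot be replaced by $o(n)$, as the standard sparsity example
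for Frank--Wolfe methods shows \citep{jaggi2013}. Let $n=4t$, sample
$\cA=\{\pm e_i\}$ uniformly, and use an exact oracle. Take $x_0=0$ and
$f(x)=\frac12\norm{x-x^\star}^2$ with $x^\star=(1/n,\dots,1/n)$. Then $L_\cA=1$
and $\norm{x^\star}_P=1$. At most $2t=n/2$ coordinates of $x_t$ are nonzero,
so $f(x_t)\ge1/(4n)=n/(64t^2)$.

\section{Conclusions}
The accelerated rates of matching pursuit and random pursuit follow from
expanding $\norm{v_{t+1}-x^\star}_P^2$. Convexity controls the linear term, and
the pursuit step pays for the quadratic term. The argument uses smoothness only
along atoms, so it also gives the coordinate descent rates and an affine
invariant rate.

\appendix

\section{Sublinear and Linear Rates}\label{app:plain}
We keep a free parameter $\tau$ in the one-step bound, as in the analyses of
composite gradient and Frank--Wolfe methods \citep{nesterov2013,jaggi2013}. The
resulting recursion is linear in $\varepsilon_t$, so the random case needs no
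separate argument.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Write $g=\nabla f(x_t)$, $G=\norm{g}_{\cA*}$ and $r=\norm{x_t-x^\star}_\cA$.
Since $\norm{\cdot}_\cA$ is a norm, $G$ is the supremum of $|\ip{g}{x}|$ over
its unit ball. Both rules for choosing the atom give
\[
\E_t\ip{g}{z_t}^2/L_\cA\ge G^2/K.
\]
For the oracle, this is the definition of $\delta$. For sampling, the
inequality defining $\hat\delta$ extends by continuity to the closure of $V$,
and we apply it to the projection of $g$ onto that closure.

By~\eqref{eq:atomic} we have
$Gr\ge\ip{g}{x_t-x^\star}\ge\varepsilon_t+\mu_\cA r^2/2$. Hence, for every
$\tau\ge0$, inequality~\eqref{eq:descent} and $(G-K\tau r)^2\ge0$ give
\[
\E_t\,\varepsilon_{t+1}
\le\varepsilon_t-\frac{G^2}{2K}
\le\varepsilon_t-\tau Gr+\frac{K\tau^2r^2}{2}
\le(1-\tau)\varepsilon_t+\frac{\tau}{2}(K\tau-\mu_\cA)\,r^2.
\]
The choice $\tau=\mu_\cA/K$ is the linear rate.

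For the sublinear rate, note that $r\le R_\cA$, because pursuit steps do not
increase $f$. Choose $\tau=2/(t+2)$, drop $\mu_\cA$, and multiply by
$(t+1)(t+2)$ to get
\[
(t+1)(t+2)\,\E\,\varepsilon_{t+1}\le t(t+1)\,\E\,\varepsilon_t+2KR_\cA^2.
\]
Summing over the iterations $0,\dots,t$ yields
$(t+1)(t+2)\,\E\,\varepsilon_{t+1}\le2(t+1)KR_\cA^2$.
\end{proof}

\section{Affine Invariant Accelerated Rate}\label{app:affine}
\begin{proof}[Proof of Corollary~\ref{cor:affine}]
We have $\E_{z\sim\cZ}\norm{z}_P^2=\tr(PP^{-1})=n$. By symmetry of $\cA$, every
atom satisfies $|\ip{g_t}{z}|\le\norm{g_t}_{\cA*}\le|\ip{g_t}{z_t}|/\delta$.
Therefore
\[
\E_t\big[\ip{g_t}{\tilde z_t}^2\norm{\tilde z_t}_P^2\big]
\le n\norm{g_t}_{\cA*}^2
\le\frac{n}{\delta^2}\ip{g_t}{z_t}^2
=K\,\frac{\ip{g_t}{z_t}^2}{L_\cA}.
\]
This gives~\eqref{eq:K}. The proof of Theorem~\ref{thm:acc} uses no other
property of the atom $z_t$, so the rate follows.

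For invariance, substitute $x=M\hat x+b$, where $M:\hat V\to V$ is a linear
bijection and $b\in V$. Put $\hat f(\hat x)=f(M\hat x+b)$ and $\hat z=M^{-1}z$.
Then $\norm{\hat u}_{\hat\cA}=\norm{M\hat u}_\cA$, so $L_\cA$, $n$ and $K$ are
unchanged. At corresponding points,
$\ip{\nabla\hat f(\hat y)}{\hat z}=\ip{\nabla f(y)}{z}$. The admissible oracle
answers therefore correspond, and corresponding answers and samples produce
corresponding iterates. Finally, $\hat P=M^\top PM$, so
$\norm{\hat x_0-\hat x^\star}_{\hat P}=\norm{x_0-x^\star}_P$.
\end{proof}

\end{document}
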